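# RIP-based performance guarantee for typical low-tubal-rank tensors: a square-root law at every order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor Restricted Isometry Property (t-RIP) is the standard deterministic hypothesis for recovering an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ by tensor nuclear norm minimization. The condition of Zhang et al. on the constant $\delta_{tr}$ deteriorates with $n_3$ and leaves the orders $0<t\le1$ open. We prove that the single condition $\delta_{tr}\le c\sqrt{\min\{t,1\}}$, at any order $tr\ge2$, gives exact and stable recovery of all tensors whose singular frames avoid a set of exponentially small measure. The measurement map is arbitrary and fixed. For slices of bounded aspect ratio, rank at most a small fraction of the slice size, and $n_3$ at most exponential in the slice size, the condition has no dimensional or logarithmic factor. The order $\sqrt t$ is optimal, and the exceptional set cannot be removed. Already for matrices, the result says that $\delta_2\le c/\sqrt r$ suffices to recover most matrices of rank $r$, whereas a guarantee for all of them needs $\delta_2=O(1/r)$.

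## 1. Introduction

Videos, hyperspectral images and other multi-way data are often close to tensors of low tubal rank, the rank attached to the tensor Singular Value Decomposition (t-SVD) [2]. Low-rank tensor recovery asks for such a tensor $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ given $y=\mathfrak M(\mathcal X)+w\in\mathbb R^m$, where $\mathfrak M$ is linear and $\|w\|_2\le\epsilon$. The usual convex approach is Tensor Nuclear Norm Minimization (TNNM), based on the norm of [3],
$$\min_{\mathcal X}\ \|\mathcal X\|_*\quad\text{s.t.}\quad\|y-\mathfrak M(\mathcal X)\|_2\le\epsilon,\tag{1}$$
or its regularized form (RTNNM),
$$\min_{\mathcal X}\ \|\mathcal X\|_*+\frac1{2\lambda}\|y-\mathfrak M(\mathcal X)\|_2^2.\tag{2}$$
Zhang, Wang, Huang, Wang and Wang [1] analyzed (2) through the following notion.

**Definition 1.1 (t-RIP [1]).** The tensor Restricted Isometry Constant $\delta_k$ of $\mathfrak M$ is the smallest $\delta\ge0$ such that
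$$(1-\delta)\|\mathcal X\|_F^2\le\|\mathfrak M(\mathcal X)\|_2^2\le(1+\delta)\|\mathcal X\|_F^2$$
whenever $\mathcal X$ has tubal rank at most $k$.

Their condition for stable recovery at tubal rank $r$ is
$$\delta_{tr}<\sqrt{\frac{t-1}{n_3^2+t-1}}\quad\text{for some }t>1,\tag{3}$$
and they asked what happens for $0<t\le1$. The dependence on $n_3$ raises a second question. By [4], a normalized Gaussian map has $\delta_k\le\delta<1$ with high probability once
$$m\ge C_0\,\delta^{-2}k(n_1+n_2+1)n_3.\tag{4}$$
Used with (3), this calls for a multiple of $r(n_1+n_2)n_3^3$ measurements. The tensor has only about $r(n_1+n_2)n_3$ degrees of freedom.

Let us review what is known. For matrices, the sharp condition for recovering every matrix of rank $r$ is $\delta_{tr}<\sqrt{(t-1)/t}$ when $t\ge4/3$ (Cai and Zhang [5]), and $\delta_{tr}<t/(4-t)$ when $t<4/3$ (Zhang and Li [6]). R. Y. Zhang [7] recently obtained the same thresholds for the regularized model. Low tubal rank is the matrix counterpart of sparsity in levels. There, uniform $\ell_1$ guarantees must depend on the number $J$ of levels [8], and the bound $1/\sqrt{2+J}$ suffices [9]. Nonconvex iterations avoid this dependence [10]. For the convex model, recovery at the optimal sample size is known for Gaussian maps [11], by an argument that uses their distribution.

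Uniform guarantees thus lose twice: they decay with $n_3$, and they are linear in small $t$. Both losses are unavoidable (Proposition 5.2). For sparse vectors, Tropp [12] and Candès and Plan [13] overcame a similar obstacle, up to logarithmic factors, by fixing the measurement matrix and asking only for the recovery of most signals. We take that point of view and show that
$$\delta_{tr}\le c\sqrt{\min\{t,1\}}$$
suffices for most tensors. By (4), this condition can be met with a multiple of $r(n_1+n_2)n_3$ measurements at every order between $2$ and $2r$. To our knowledge, the result is new even for $n_3=1$.

The condition does not imply a t-RIP of order $r$. For example, with $n_3=1$, projecting out one $s\times s$ identity block gives $\delta_2=2/s$. So the kernel may contain matrices of rank $O(\sqrt r)$. Our proof uses a least-squares dual certificate, as in [14], and controls it with two tools. One is a logarithm-free bound for a linear map on a random tangent space (Lemma 3.3). The other transfers estimates from independent Gaussian factors to dependent, nonlinear ones (Lemma 3.4).

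Section 2 fixes notation and Section 3 gives the key lemmas. Section 4 contains the main result, Section 5 shows its sharpness, and Section 6 concludes. Two proofs are placed in Appendices A and B.

## 2. Notations and Preliminaries

Let $\bar X^{(l)}$ be the $l$th frontal slice of the discrete Fourier transform of $\mathcal X$ along the third mode. The *free slices*, those with $l\le\lfloor n_3/2\rfloor+1$, determine the others by conjugation. Put $d_l=1$ if slice $l$ is self-conjugate, hence real, and $d_l=2$ otherwise. Sums over $l$ run over the free slices.

The t-product, written $\mathcal A\mathcal B$, the transpose $\mathcal A^*$ and the t-SVD all act slice by slice in the Fourier domain [2]. The tubal rank, tensor nuclear norm and spectral norm are
$$\operatorname{rank}_t\mathcal X=\max_l\operatorname{rank}\bar X^{(l)},\qquad\|\mathcal X\|_*=\frac1{n_3}\sum_ld_l\|\bar X^{(l)}\|_*,\qquad\|\mathcal X\|=\max_l\|\bar X^{(l)}\|.$$
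The two norms are dual for the entrywise inner product $\langle\cdot,\cdot\rangle$, and $\|\mathcal X\|_F\le\sqrt{n_3}\|\mathcal X\|_*$. We write $\mathcal X_{\max(r)}$ for the t-SVD truncated after $r$ terms, and $\mathcal X_{-\max(r)}=\mathcal X-\mathcal X_{\max(r)}$.

It is convenient to rescale:
$$(\mathcal X,\mathcal Y)=n_3\langle\mathcal X,\mathcal Y\rangle,\qquad|\mathcal X|^2=(\mathcal X,\mathcal X)=\sum_ld_l\|\bar X^{(l)}\|_F^2.$$
Then $|\mathcal A\mathcal B|\le\|\mathcal A\|\,|\mathcal B|$. Norms in other Euclidean spaces are also written $|\cdot|$. Linear maps are real-linear. Their operator, Hilbert–Schmidt and trace norms $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$, $\|\cdot\|_{\rm tr}$ refer to $|\cdot|$, as do their adjoints. The one exception is $\mathfrak M^*$, which refers to $\langle\cdot,\cdot\rangle$. We set $E_0=\mathfrak M^*\mathfrak M-I$, which is self-adjoint for both inner products.

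Throughout, $K\ge1$ is fixed, $n=\min\{n_1,n_2\}\ge4$, $1\le r\le n$, and
$$\max\{n_1,n_2,\log n_3\}\le Kn.\tag{5}$$
The letter $C$ denotes constants that depend only on $K$.

**Definition 2.1 (Frames).** A *pair of frames* consists of $\mathcal U\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal V\in\mathbb R^{n_2\times r\times n_3}$ with $\mathcal U^*\mathcal U=\mathcal V^*\mathcal V=\mathcal I$. Under the *uniform measure*, their free slices are independent and uniform on the real or complex Stiefel manifolds. The *tangent space* $T$ is the range of the orthogonal projection
$$P_T\mathcal Z=\mathcal U\mathcal U^*\mathcal Z+(\mathcal I-\mathcal U\mathcal U^*)\mathcal Z\mathcal V\mathcal V^*.$$

**Definition 2.2 (Atoms).** An *atom* is a tensor $\mathcal A\in\mathbb R^{n_1\times n_2\times n_3}$ with $|\mathcal A|=1$ that has exactly one nonzero free slice, of rank one. For a linear map $F$ from tensors to a Euclidean space, let $a(F)=\max_{\mathcal A}|F\mathcal A|$, the maximum over atoms. Let
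$$\theta_r=\max\{|(\mathcal A,E_0\mathcal X)|:\ \mathcal A\text{ an atom},\ \operatorname{rank}_t\mathcal X\le r,\ |\mathcal X|\le1\}.$$

The quantity $\theta_r$ is an analogue of the $\ell_2$ cumulative coherence of a dictionary [15].

Clearly $\|\mathcal Z\|\le\max_{\mathcal A}(\mathcal A,\mathcal Z)$. Taking $1/4$-nets for the two unit factors of a rank-one matrix gives a set $\mathscr N$ of atoms such that
$$\#\mathscr N\le n_3\,9^{2(n_1+n_2)}\le e^{Cn},\qquad a(F)\le2\max_{\mathcal A\in\mathscr N}|F\mathcal A|\quad\text{for all }F.\tag{6}$$

Let $\mathbb V$ be the space of pairs $p=(\mathcal P_1,\mathcal P_2)\in\mathbb R^{n_1\times r\times n_3}\times\mathbb R^{n_2\times r\times n_3}$, with $|p|^2=|\mathcal P_1|^2+|\mathcal P_2|^2$. Define $L_pq=\mathcal P_1\mathcal Q_2^*+\mathcal Q_1\mathcal P_2^*$. Then
$$L_pq=L_qp,\qquad L_p^*\mathcal Z=(\mathcal Z\mathcal P_2,\mathcal Z^*\mathcal P_1),\qquad L_pL_p^*\mathcal Z=\mathcal P_1\mathcal P_1^*\mathcal Z+\mathcal Z\mathcal P_2\mathcal P_2^*.\tag{7}$$

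**Proposition 2.3.** For all $F$ and $p$,
$$\|FL_p\|_{\rm op}\le a(F)|p|,\qquad\|FL_p\|_{\rm HS}\le\sqrt{Kn}\,a(F)|p|.\tag{8}$$

*Proof.* Expand $L_pq$ over free slices and columns. This writes it as a combination of atoms whose absolute coefficients sum to at most $|p||q|$, by Cauchy–Schwarz. That gives the first bound. Next, $\mathbb V$ has an orthonormal basis of pairs $e$ with a single nonzero entry among the free slices. Each $L_pe$ is a multiple of an atom, and $\sum_e|L_pe|^2=n_2|\mathcal P_1|^2+n_1|\mathcal P_2|^2$. That gives the second. ∎

A *Gaussian pair* is $g=(\mathcal G_1,\mathcal G_2)\sim N(0,I/n)$ in $\mathbb V$. By (7), $\mathbb EL_gL_g^*=(2r/n)I$. We measure random variables in $L^n$ and use
$$\|f(g)\|_{L^n}\le|\mathbb Ef(g)|+C\big\||\nabla f(g)|\big\|_{L^n},\qquad\Big\|\max_{j\le N}|\zeta_j|\Big\|_{L^n}\le N^{1/n}\max_j\|\zeta_j\|_{L^n}.\tag{9}$$
The first bound is the Maurey–Pisier inequality [16] for locally Lipschitz $f$. The second follows by bounding a maximum by a sum.

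## 3. Some Key Lemmas

The t-RIP enters only through $\theta_r$.

**Lemma 3.1.** We have $\theta_{js}\le\sqrt j\,\theta_s$ for positive integers $j,s$. If $tr\ge2$ is an integer, then $\theta_r\le\sqrt{3/\min\{t,1\}}\ \delta_{tr}$.

*Proof.* The t-SVD splits a tensor of tubal rank at most $js$ into $j$ orthogonal pieces of tubal rank at most $s$. Cauchy–Schwarz gives the first claim. Polarization gives $\theta_{k-1}\le\delta_k$. For $k=tr$, we have $\lceil r/(k-1)\rceil\le\lceil2/t\rceil\le3/\min\{t,1\}$. ∎

For the rest of this section, assume that for some $0<\gamma\le1/4$,
$$\theta_r\le\gamma,\qquad r\le\gamma n.\tag{10}$$
The constants $C$ do not depend on $\gamma$. The operator $E_0$ may have very large eigenvalues, so we truncate them. Put $\tau=\gamma n/r\ge1$ and $E=\min\{E_0,\tau\}$, in the sense of functional calculus.

**Lemma 3.2.** We have $0\preceq I+E\preceq\mathfrak M^*\mathfrak M$. For all atoms $\mathcal A$ and unit vectors $\xi,\xi'\in\mathbb V$,
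$$\|E\|_{\rm op}\le\frac{\gamma n}r,\qquad a(E)\le\gamma\sqrt{\frac{2n}r},\qquad\|E\mathcal A\|\le2\gamma,\qquad\|L_\xi^*EL_{\xi'}\|_{\rm tr}\le2K\gamma n.$$

*Proof.* The ordering and the first bound follow from $E_0\succeq-I$. By Lemma 3.1,
$$|E\mathcal A|\le|E_0\mathcal A|\le\theta_n\le\gamma\sqrt{2n/r}.$$

Let $R=E_0-E$. Then $0\preceq R\preceq E_0^2/(4\tau)$, so $a(R^{1/2})^2\le\gamma/2$. Hence $|(\mathcal A',E\mathcal A)|\le\gamma+\gamma/2$ for all atoms $\mathcal A'$, which gives the third bound.

Let $\Pi$ be the orthogonal projection onto the range of $L_\xi$. Tensors in this range have tubal rank at most $2r$, so $a(\Pi E_0)\le\sqrt2\gamma$. By (8),
$$\|L_\xi^*EL_{\xi'}\|_{\rm tr}\le\|L_\xi\|_{\rm HS}\|\Pi E_0L_{\xi'}\|_{\rm HS}+\|R^{1/2}L_\xi\|_{\rm HS}\|R^{1/2}L_{\xi'}\|_{\rm HS}\le\big(\sqrt2+\tfrac12\big)K\gamma n.\qquad∎$$

The next lemma plays the role of Tropp's bound for random subdictionaries [12]. A matrix Chernoff inequality would give it with an extra logarithmic factor.

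**Lemma 3.3.** For every linear map $F$ from tensors to a Euclidean space,
$$\big\|\,\|FL_g\|_{\rm op}\big\|_{L^n}\le C\Big(a(F)+\sqrt{r/n}\,\|F\|_{\rm op}\Big).$$

*Proof.* See Appendix A. ∎

For $p,q\in\mathbb V$, define
$$\alpha(p)=a(L_p^*E),\qquad\beta(p,q)=\|L_p^*EL_q\|_{\rm op}.$$
Fix a standard Brownian motion $(B_s)_{0\le s\le1}$ in $\mathbb V$, with filtration $(\mathscr F_s)$. Call a random vector *$\ell$-dominated* if it equals $n^{-1/2}\int_0^1H_s\,dB_s$ for a predictable process with $\|H_s\|_{\rm op}\le\ell$.

**Lemma 3.4.** If $p,q$ are $1$-dominated random elements of $\mathbb V$, possibly dependent, then
$$\|\alpha(p)\|_{L^n}+\|\beta(p,q)\|_{L^n}\le C\gamma.$$
A $1$-dominated scalar has $L^n$ norm at most $C$.

*Proof.* First let $g,g'$ be independent Gaussian pairs. For an atom $\mathcal A$, the function $|L_g^*E\mathcal A|$ has mean at most $\sqrt{2r/n}\,|E\mathcal A|\le2\gamma$. Its Lipschitz constant is at most $\|E\mathcal A\|\le2\gamma$. So (6) and (9) give $\|\alpha(g)\|_{L^n}\le C\gamma$.

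Lemma 3.3 with $F=E$ bounds $\|EL_g\|_{\rm op}$ by $C\gamma\sqrt{n/r}$ in $L^n$. Apply Lemma 3.3 again, conditionally on $g$, with $F=L_g^*E$. This gives $\|\beta(g,g')\|_{L^n}\le C\gamma$.

Now write $(p,q)/\sqrt2=n^{-1/2}\int_0^1H_s\,dB_s$ in $\mathbb V\times\mathbb V$, with $\|H_s\|_{\rm op}\le1$. We complete this martingale to a Brownian motion, a classical device of stochastic calculus. Take an independent Brownian motion $B'$ in $\mathbb V\times\mathbb V$, and set
$$(g,g')=\frac{(p,q)}{\sqrt2}+\frac1{\sqrt n}\int_0^1(I-H_sH_s^*)^{1/2}\,dB_s'.$$
By Lévy's characterization, $g$ and $g'$ are independent Gaussian pairs. Given $B$, the added term is centered, with covariance $\Sigma\preceq I/n$.

Since $\alpha$ is a seminorm, $\alpha(p)\le\sqrt2\,\mathbb E[\alpha(g)\mid B]$. For unit $\xi,\xi'$, (7) gives $(L_g\xi,EL_{g'}\xi')=(g,L_\xi^*EL_{\xi'}g')$. Therefore
$$\mathbb E\big[(L_g\xi,EL_{g'}\xi')\mid B\big]=\tfrac12(L_p\xi,EL_q\xi')+\operatorname{tr}(L_\xi^*EL_{\xi'}\Sigma_{21}),$$
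where $\Sigma_{21}$ is an off-diagonal block of $\Sigma$. By Lemma 3.2, the trace is at most $2K\gamma$ in absolute value. Taking the supremum over $\xi,\xi'$ yields
$$\beta(p,q)\le2\,\mathbb E[\beta(g,g')\mid B]+4K\gamma.$$
Jensen's inequality proves the first claim. The same completion writes a $1$-dominated scalar as a conditional expectation of an $N(0,1/n)$ variable, which proves the second. ∎

The last lemma supplies the dual certificate.

**Lemma 3.5.** There is $\gamma=\gamma(K)>0$ such that, under (10), a set of pairs of frames of measure at least $1-e^{-n}$ has the following properties.

(a) $\|P_TEP_T\|_{\rm op}\le1/2$ and $a(P_TE)\le1/2$.

(b) The tensor $\mathcal W=(I+P_TEP_T)^{-1}(\mathcal U\mathcal V^*)\in T$ satisfies $\|E\mathcal W\|\le1/2$.

*Proof.* See Appendix B. ∎

## 4. Main Results

**Theorem 4.1.** For every $K\ge1$ there is $c>0$ with the following property. Assume (5) and $r\le cn$. Let $\mathfrak M$ be any linear map such that
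$$\delta_{tr}\le c\sqrt{\min\{t,1\}}\tag{11}$$
for some $t>0$ with $tr\ge2$ an integer. Then there is a set $\mathscr G$ of pairs of frames, of measure at least $1-e^{-n}$, such that the following holds for every $\mathcal X$ with a t-SVD whose first $r$ left and right singular lateral slices form a pair in $\mathscr G$.

(i) If $\operatorname{rank}_t\mathcal X\le r$ and $y=\mathfrak M(\mathcal X)$, then $\mathcal X$ is the unique solution of (1) with $\epsilon=0$.

(ii) Let $y=\mathfrak M(\mathcal X)+w$ with $\|w\|_2\le\epsilon$, let $\lambda>0$, and put $\eta=\epsilon+\sqrt{2r}\,\lambda$. Every solution $\hat{\mathcal X}$ of (2) satisfies
$$\|\mathfrak M(\hat{\mathcal X}-\mathcal X)\|_2\le\sqrt{2/r}\,\|\mathcal X_{-\max(r)}\|_*+2\eta,\tag{12}$$
$$\|\hat{\mathcal X}-\mathcal X\|_F\le\sqrt{n_3}\,\big(13\|\mathcal X_{-\max(r)}\|_*+8\eta^2/\lambda\big).\tag{13}$$

The same is true if (11) is replaced by the weaker condition $\theta_r\le\sqrt3\,c$.

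*Proof.* Take $\gamma$ from Lemma 3.5 and put $c=\gamma/\sqrt3$. Lemma 3.1 gives (10). Let $\mathscr G$ be the set in Lemma 3.5, fix the pair $(\mathcal U,\mathcal V)\in\mathscr G$ belonging to $\mathcal X$, and put $\mathcal Y=(I+E)\mathcal W$. Then
$$P_T\mathcal Y=\mathcal U\mathcal V^*,\qquad\|P_{T^\perp}\mathcal Y\|=\|P_{T^\perp}E\mathcal W\|\le\tfrac12.$$
Also $\langle\mathcal W,(I+E)\mathcal W\rangle=\langle\mathcal W,\mathcal U\mathcal V^*\rangle\le2\|\mathcal U\mathcal V^*\|_F^2=2r$. Since $0\preceq I+E\preceq\mathfrak M^*\mathfrak M$, Cauchy–Schwarz for the form $I+E$ gives, for every $\mathcal H$,
$$|\langle\mathcal Y,\mathcal H\rangle|\le\sqrt{2r}\,\|\mathfrak M(\mathcal H)\|_2,\qquad\|P_T(I+E)\mathcal H\|_F\le\sqrt{3/2}\,\|\mathfrak M(\mathcal H)\|_2.\tag{14}$$

Fix $\mathcal H$, and write
$$x=\|\mathfrak M(\mathcal H)\|_2,\qquad s=\|P_{T^\perp}\mathcal H\|_*,\qquad\varrho=\|\mathcal X_{-\max(r)}\|_*.$$
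By duality, every tensor $\mathcal X'$ satisfies
$$\|\mathcal X'\|_*\ge\langle\mathcal U\mathcal V^*,\mathcal X'\rangle+\|P_{T^\perp}\mathcal X'\|_*\ge\langle\mathcal Y,\mathcal X'\rangle+\tfrac12\|P_{T^\perp}\mathcal X'\|_*.$$
We have $P_{T^\perp}\mathcal X=\mathcal X_{-\max(r)}$ and $\langle\mathcal Y,\mathcal X\rangle\ge\|\mathcal X\|_*-\frac32\varrho$. Taking $\mathcal X'=\mathcal X+\mathcal H$ gives
$$\|\mathcal X+\mathcal H\|_*\ge\|\mathcal X\|_*-2\varrho-\sqrt{2r}\,x+s/2.\tag{15}$$

The t-SVD writes $P_{T^\perp}\mathcal H$ as a combination of atoms with total weight at most $n_3s$. So Lemma 3.5(a) gives $\|P_TEP_{T^\perp}\mathcal H\|_F\le\frac12\sqrt{n_3}\,s$. Now use
$$(I+P_TEP_T)P_T\mathcal H=P_T(I+E)\mathcal H-P_TEP_{T^\perp}\mathcal H.$$
With (14), this gives $\|P_T\mathcal H\|_F\le3x+\sqrt{n_3}\,s$. Hence
$$\|\mathcal H\|_F\le3x+2\sqrt{n_3}\,s.\tag{16}$$

For (i), let $\mathcal X+\mathcal H$ solve (1). Then $x=\varrho=0$, so (15) forces $s=0$, and (16) forces $\mathcal H=0$.

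For (ii), let $\mathcal H=\hat{\mathcal X}-\mathcal X$. Optimality gives $\|\hat{\mathcal X}\|_*+(x^2-2\epsilon x)/(2\lambda)\le\|\mathcal X\|_*$. Together with (15),
$$(x-\eta)^2+\lambda s\le\eta^2+4\lambda\varrho.$$
Thus $x\le2\eta+2\lambda\varrho/\eta\le2\eta+\sqrt{2/r}\,\varrho$, which is (12). Also $s\le4\varrho+\eta^2/\lambda$. Inserting both bounds in (16) and using $\eta\le\eta^2/\lambda$ gives (13). ∎

The set $\mathscr G$ depends only on $\mathfrak M$, $r$ and $K$. The singular values, the tail and the noise are arbitrary, and may be chosen after the frames. Up to constants, (12) and (13) are no larger than the corresponding bounds in [1].

**Corollary 4.2.** Assume (5) and $r\le cn$, and suppose that
$$\delta_2\le c/\sqrt r\qquad\text{or}\qquad\delta_{2r}\le c.$$
Let $\mathcal X$ be a random tensor whose law is invariant under left and right multiplication by orthogonal tensors. Then conclusions (i) and (ii) hold with probability at least $1-e^{-n}$.

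*Proof.* Condition (11) holds with $t=2/r$ or $t=2$. The tensor $\mathcal X$ has the law of $\mathcal O_1\mathcal X\mathcal O_2^*$, where $\mathcal O_1,\mathcal O_2$ are independent Haar orthogonal tensors. Given $\mathcal X$, the rotated singular frames are uniform. ∎

The corollary covers any fixed tensor after random rotations. It also covers t-products of two independent Gaussian factors, the model used in the experiments of [1].

## 5. Sharpness

First, the square root in (11) cannot be improved.

**Proposition 5.1.** There is $C_1=C_1(K)$ with the following property. Assume (5), $r\le n/2$ and $C_1\sqrt t<1$, with $tr\ge2$ an integer. Then some map has $\delta_{tr}\le C_1\sqrt t$, while $\mathcal U\mathcal V^*$ is the unique solution of the noiseless problem (1) only for a null set of pairs of frames.

*Proof.* Take $m=\lceil rnn_3/4\rceil<rnn_3/2$. By (4), a map with $\delta_{tr}\le C_1\sqrt t$ exists. Fix $\mathcal V$. The frames $\mathcal U$ for which $\mathcal U\mathcal V^*$ is the unique solution form a semialgebraic set. The linear map $\mathcal U\mapsto\mathfrak M(\mathcal U\mathcal V^*)$ is injective on this set, so its dimension is at most $m$. The manifold of all frames has dimension at least $r(n_1-r)n_3>m$. Fubini's theorem finishes the proof. ∎

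The order $tr=1$ has to be excluded. Let $n_3=1$ and $n_1=n_2=2^j$. The Hurwitz–Radon theorem [17] gives a norm-multiplicative bilinear map $\mathbb R^{2j}\times\mathbb R^n\to\mathbb R^n$. Applied to blocks of $2j$ rows, it yields $\delta_1=0$ with $m=O(n^2/\log n)$. For large $n$, the dimension count above then rules out $r=\lfloor cn\rfloor$.

Second, the exceptional set is needed once $n_3/t$ is large, for any bounded $t$. The example is in the spirit of those for sparsity in levels [8].

**Proposition 5.2.** Let $N=\lceil r\sqrt{n_3}\rceil$ and $n\ge r+N$. There is a map with $\delta_{tr}\le5t/\sqrt{n_3}$ at every order $tr$, for which the noiseless problem (1) fails to recover some tensor of tubal rank $r$.

*Proof.* Let every Fourier slice of $\mathcal X_0$ be $\operatorname{diag}(I_r,0)/\sqrt{rn_3}$. Let the first Fourier slice of $\mathcal X_1$ be $\operatorname{diag}(0_r,I_N,0)/\sqrt N$, and let its other slices vanish. These two tensors are orthonormal for $(\cdot,\cdot)$. With $\rho=\sqrt{2N/(rn_3)}$, let $\mathfrak M(\mathcal X)$ list the entries of
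$$\mathcal X+(\mathcal X,\mathcal X_1)(\rho\mathcal X_0-\mathcal X_1).$$

Suppose $|\mathcal X|=1$ and $\operatorname{rank}_t\mathcal X\le tr$, and put $x_i=(\mathcal X,\mathcal X_i)$. Then $x_0^2\le t$ and $x_1^2\le tr/N$. The relative distortion is therefore
$$|2\rho x_0x_1+(\rho^2-1)x_1^2|\le\frac{2\sqrt2\,t}{\sqrt{n_3}}+\max\Big\{\frac{2t}{n_3},\frac t{\sqrt{n_3}}\Big\}\le\frac{5t}{\sqrt{n_3}}.$$
However, $\mathfrak M(\mathcal X_1/\rho)=\mathfrak M(\mathcal X_0)$ and $\|\mathcal X_1/\rho\|_*=\|\mathcal X_0\|_*/\sqrt2$. ∎

## 6. Conclusion

For typical tensors in the regime (5), the t-RIP threshold for tensor nuclear norm minimization has order $\sqrt{\min\{t,1\}}$ at every order $tr\ge2$. This includes the range $0<t\le1$ raised in [1]. The decay in $n_3$ and the linear dependence on small $t$ in uniform guarantees are both caused by an exponentially small set of orientations.

We have not optimized $c$. It remains open how $c$ must depend on $K$, and whether the admissible constant tends to one as $t\to\infty$, uniformly in $n_3$.

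## Appendix A. Proof of Lemma 3.3

We bound the best constant in a deviation inequality by a smaller power of itself. Removing logarithms by passing to products of independent matrices is in the spirit of [18].

***Step 1: The best constant.***

Index by $i$ the columns of the free slices of $\mathcal G_1$ and $\mathcal G_2$. Let $g_i\in\mathbb V$ keep only column $i$, and put $g_J=\sum_{i\in J}g_i$. The $g_i$ are independent, each has at most $2Kn$ real coordinates, and there are at most $2rn_3\le e^{Cn}$ of them. So by (9), $\zeta=\max_i|g_i|$ satisfies $\|\zeta\|_{L^n}\le C$.

Given $F$, put
$$a=a(F),\qquad b=\sqrt{2r/n}\,\|F\|_{\rm op},\qquad v=a(a+b),$$
$$S_i=FL_{g_i}L_{g_i}^*F^*,\qquad D_i=S_i-\mathbb ES_i,\qquad D_J=\sum_{i\in J}D_i.$$
By (7) and (8),
$$\sum_{i\in J}S_i=(FL_{g_J})(FL_{g_J})^*,\qquad\Big\|\sum_i\mathbb ES_i\Big\|_{\rm op}=b^2,\qquad\|S_i\|_{\rm op}\le a^2|g_i|^2.$$
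For the given $n_1,n_2,n_3,r$, let $\kappa\ge1$ be the smallest number such that
$$\mathbb E\|D_J\|_{\rm op}\le\kappa v\quad\text{for all }F\text{ and all index sets }J.\tag{17}$$
It is finite, because $\mathbb E\|D_J\|_{\rm op}\le2a^2\,\mathbb E|g|^2$.

Let $\nu=\|FL_g\|_{\rm op}$. Then $\mathbb E\nu^2\le b^2+\kappa v$, and $\nu$ is $a$-Lipschitz in $g$ by (8). So (9) gives
$$\|\nu\|_{L^n}\le C\sqrt\kappa\,(a+b).\tag{18}$$
It remains to show that $\kappa\le C$.

***Step 2: $D_J$ is smaller on images of atoms.***

For a unit vector $z$, positivity of the $S_i$ gives
$$\sum_i|S_iz|^2\le\max_i\|S_i\|_{\rm op}\sum_i(z,S_iz)\le a^2\zeta^2\nu^2.$$
In the same way, $\sum_i|(\mathbb ES_i)z|^2\le Ca^2b^2$. By (18) and $n\ge4$,
$$\mathbb E\sup_{|z|=1}\sum_i|D_iz|^2\le C\kappa v^2.\tag{19}$$

For a fixed unit vector $z$, independence and (19) give $\mathbb E|D_Jz|\le C\sqrt\kappa\,v$. By (8), the gradient of $g\mapsto|D_Jz|$ has norm at most $2a\nu$. So (9) and (18) bound $|D_Jz|$ by $C\sqrt\kappa\,v$ in $L^n$. Apply this to the vectors $F\mathcal A$ with $\mathcal A\in\mathscr N$, which have norm at most $a$. By (6) and (9),
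$$\mathbb E\,a(D_JF)\le C\sqrt\kappa\,va.\tag{20}$$

***Step 3: Self-improvement.***

Fix $J$. Split it into $J_+$ and $J_-$ by independent random signs $\varepsilon_i$, and put $D_\pm=D_{J_\pm}$. Let $z$ be a unit eigenvector of $D_J$, chosen as a measurable function of $g$, whose eigenvalue $\mu$ has $|\mu|=\|D_J\|_{\rm op}$. Then
$$D_\pm z=\frac\mu2z\pm e,\qquad e=\frac12\sum_{i\in J}\varepsilon_iD_iz.$$
Averaging first over the signs, (19) gives $\mathbb E|e|\le C\sqrt\kappa\,v$. Direct multiplication gives
$$D_+D_-D_+z=\frac{\mu^3}8z+\frac{\mu^2}4e-\frac\mu2D_+e+D_+D_-e.$$
Let $M=\max\{\|D_+\|_{\rm op},\|D_-\|_{\rm op}\}$. Then $M\ge|\mu|/2$, and $\mathbb EM\le2\kappa v$ by (17). Hence
$$\|D_J\|_{\rm op}\le2\|D_+D_-D_+\|_{\rm op}^{1/3}+3M^{2/3}|e|^{1/3}.\tag{21}$$
By Hölder's inequality, the last term has mean at most $C\kappa^{5/6}v$.

For the first term, condition on the signs and on $g_{J_+}$. Then $D_+D_-D_+$ is exactly the deviation $D_{J_-}$ belonging to the fixed map $D_+F$. By (17), its conditional expected norm is at most
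$$\kappa\,a(D_+F)\,\|D_+\|_{\rm op}\,(a+b).$$
Jensen's and Hölder's inequalities, with (17) and (20), now give
$$\mathbb E\|D_+D_-D_+\|_{\rm op}^{1/3}\le C\big(\kappa(a+b)\cdot\sqrt\kappa\,va\cdot\kappa v\big)^{1/3}=C\kappa^{5/6}v.$$
So (21) yields $\mathbb E\|D_J\|_{\rm op}\le C\kappa^{5/6}v$ for all $F$ and $J$. By minimality, $\kappa\le\max\{1,C\kappa^{5/6}\}$. Thus $\kappa\le C$, and (18) proves the lemma. ∎

## Appendix B. Proof of Lemma 3.5

We choose $\gamma$ small at the end. Note that $n\ge1/\gamma$ by (10).

***Step 1: The certificate as a function of a Gaussian pair.***

Let $g=B_1/\sqrt n$. The polar factors of the slices of $\mathcal G_1$ and $\mathcal G_2$ form a uniform pair of frames.

Put $\pi_0=e^{-(K+3)n}$. There is $c_0=c_0(K)>0$ such that all these slices have least singular value above $c_0$, except with probability $\pi_0$. Indeed, by (9) and a net, all slices have norm at most some $C'$, except with probability $\pi_0/2$. On that event, a $(c_0/C')$-net bounds the failure probability for one slice by $(3C'/c_0)^{d_lr}(Cc_0)^{d_ln}$. Since $r\le n/4$, a small $c_0$ makes the sum over slices at most $\pi_0/2$.

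Define $p(g)=(\mathcal U,\mathcal V)$ by clipping all singular values of $\mathcal G_1/c_0$ and $\mathcal G_2/c_0$ at $1$. Clipping is the Euclidean projection onto the spectral-norm ball, so $p$ is odd and $C$-Lipschitz. Let $\Omega$ be the open set on which all least singular values exceed $c_0$ and $\beta(p,p)<1/2$. On $\Omega$, $p$ is the pair of polar factors.

On $\Omega$, every $\mathcal H\in T$ equals $L_p\xi$, where $\xi=((\mathcal I-\mathcal U\mathcal U^*)\mathcal H\mathcal V,\ \mathcal H^*\mathcal U)$ and $|\xi|=|\mathcal H|$. Therefore
$$\|P_TEP_T\|_{\rm op}\le\beta(p,p),\qquad a(P_TE)\le\alpha(p).\tag{22}$$
In particular, $\mathcal W$ is well defined and smooth on $\Omega$. Put
$$\mathcal Z=-E\mathcal W,\qquad q=\big((\mathcal I-\mathcal U\mathcal U^*)\mathcal Z\mathcal V,\ \mathcal V+\mathcal Z^*\mathcal U\big).$$
Then $\mathcal W=\mathcal U\mathcal V^*+P_T\mathcal Z=L_pq$.

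The set $\Omega$ is invariant under changing the sign of either $\mathcal G_1$ or $\mathcal G_2$. Changing one sign negates $\mathcal Z$, and changing both negates $q$.

We also need a crude Lipschitz bound. We have $\|E\|_{\rm op}\le n$ and $|\mathcal W|\le2\sqrt{rn_3}$, and $g\mapsto P_T$ is $C$-Lipschitz on $\Omega$ in operator norm. The resolvent identity then shows that $\mathcal Z$ and $q$ are $Cn^2\sqrt{rn_3}$-Lipschitz on $\Omega$. Extend them to $\mathbb V$ by Kirszbraun's theorem, and antisymmetrize each under the sign change that negates it. The extensions keep their values on $\Omega$ and their Lipschitz constants, and they have mean zero.

Define
$$\Lambda=1+\|\nabla q(g)\|_{\rm op}+\gamma^{-1/2}\max_{\mathcal A\in\mathscr N}|\nabla(\mathcal A,\mathcal Z)(g)|.$$
Then $1\le\Lambda\le D:=Cn^3\sqrt{n_3}$. Let $\Lambda_s=\mathbb E[\Lambda\mid\mathscr F_s]$, a continuous martingale, and let $\Lambda^*=\max_{s\le1}\Lambda_s\ge\Lambda$.

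***Step 2: The gradients control the certificate.***

For a centered Lipschitz map $f$, the Clark–Ocone formula [19] states that
$$f(g)=n^{-1/2}\int_0^1\mathbb E[\nabla f(g)\mid\mathscr F_s]\,dB_s.$$
Thus $p$ is $C$-dominated.

For $\ell\ge1$, insert the factor $\mathbf 1\{\Lambda_s\le\ell\}$ in the integrands for $q$ and for $(\mathcal A,\mathcal Z)$, $\mathcal A\in\mathscr N$. This produces an $\ell$-dominated pair and $\sqrt\gamma\,\ell$-dominated scalars. They agree almost surely with the original variables on $\{\Lambda^*\le\ell\}$.

Apply Lemma 3.4 to these variables, using (6) and (9) for the scalars. By Markov's inequality, a variable exceeds $e^{K+3}$ times its $L^n$ norm with probability at most $\pi_0$. Take a union bound over the at most $Cn$ powers of two $\ell\in[1,2D]$, and then use the one with $\Lambda^*\le\ell<2\Lambda^*$. We obtain an event $\mathscr E$ with $\mathbb P(\mathscr E^c)\le Cn\pi_0$, on which all least singular values exceed $c_0$ and
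$$\alpha(p)+\beta(p,p)\le C\gamma,\qquad\alpha(q)+\beta(p,q)\le C\gamma\Lambda^*,\qquad\|\mathcal Z\|\le C\sqrt\gamma\,\Lambda^*.\tag{23}$$
For small $\gamma$, the event $\mathscr E$ implies $g\in\Omega$. By (22), it also implies part (a).

***Step 3: The certificate controls the gradients.***

Work on $\mathscr E$. A dot denotes the derivative in a unit direction of $\mathbb V$, so $|\dot p|\le C$. From $\mathcal Z=-EL_pq$ and (7),
$$\dot{\mathcal Z}=-E(L_p\dot q+L_q\dot p).$$
Differentiate the definition of $q$. The terms containing $\dot{\mathcal Z}$ form the pair $((\mathcal I-\mathcal U\mathcal U^*)\dot{\mathcal Z}\mathcal V,\ \dot{\mathcal Z}^*\mathcal U)$, whose norm is at most $|L_p^*\dot{\mathcal Z}|$. The remaining terms have norm at most $C(1+\|\mathcal Z\|)$. Hence
$$|\dot q|\le\beta(p,p)|\dot q|+C\beta(p,q)+C(1+\|\mathcal Z\|).$$
Since $\beta(p,p)<1/2$, (23) gives $|\dot q|\le C+C\sqrt\gamma\,\Lambda^*$.

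For an atom $\mathcal A$, using $|\dot q|\le\Lambda^*$,
$$|(\mathcal A,\dot{\mathcal Z})|\le\alpha(p)|\dot q|+\alpha(q)|\dot p|\le C\gamma\Lambda^*.$$
Combining the last two bounds, there is $C_2=C_2(K)$ such that, on $\mathscr E$ and for small $\gamma$,
$$\Lambda\le C_2+C_2\sqrt\gamma\,\Lambda^*\le C_2+\Lambda^*/4.\tag{24}$$

***Step 4: Closing the estimate.***

Put $\ell_0=2C_2$. By (24) and $\Lambda\le D$,
$$(\Lambda-\ell_0)_+\le\tfrac14(\Lambda^*-\ell_0)_++D\,\mathbf 1_{\mathscr E^c}.$$
Doob's inequality for the submartingale $(\Lambda_s-\ell_0)_+$ gives
$$\|(\Lambda^*-\ell_0)_+\|_{L^2}\le2\|(\Lambda-\ell_0)_+\|_{L^2}\le\tfrac12\|(\Lambda^*-\ell_0)_+\|_{L^2}+2D\,\mathbb P(\mathscr E^c)^{1/2}.$$
Therefore $\mathbb P(\Lambda^*>\ell_0+1)\le16D^2\,\mathbb P(\mathscr E^c)$.

By (5), the event $\mathscr E\cap\{\Lambda^*\le\ell_0+1\}$ fails with probability at most
$$Cn^7n_3\,e^{-(K+3)n}\le Cn^7e^{-3n}.$$
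Since $n\ge1/\gamma$, this is at most $e^{-n}$ for small $\gamma$. On that event, (23) gives $\|E\mathcal W\|=\|\mathcal Z\|\le C\sqrt\gamma\le1/2$, again for small $\gamma$. This proves part (b). ∎
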